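# A Jacobian-Free Multilevel Splitting Method That Solves Nonsymmetric Systems of p-Laplacian Type (p ≥ 2) in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sparse systems $Ax=\varphi(x)$ in which $A$ is a nonsingular M-matrix with nonnegative row and column sums, such as an upwind convection–diffusion matrix with divergence-free velocity. The system is assumed to be monotone, and $\varphi$ Lipschitz, relative to the symmetric part of $A$ plus a given weighted graph $p$-Laplacian with exponents in a fixed interval $[2,p]$. Let $\chi$ be the ratio of the two known constants in this assumption. For every fixed $\delta_0>0$, we give a deterministic method that needs $O(\chi\Lambda)$ evaluations of $\varphi$ and $O(\chi m^{1+\delta_0}\Lambda^{C})$ further operations in exact arithmetic. Here $m$ is the number of edges, $\Lambda$ is logarithmic in $m$, the range of the data and the inverse accuracy, and $C=C(p,\delta_0)$. The graph is arbitrary, and neither the convection nor the nonlinearity has to be small.

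**Keywords:** system of nonlinear equations; Jacobian-free method; Hermitian/skew-Hermitian splitting; $p$-Laplacian; directed Laplacian; almost linear time

## 1. Introduction

Discretizations of nonlinear convection–diffusion equations lead to large sparse systems

$$G(x):=Ax-\varphi(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$

Newton's method needs a new Jacobian at every step. When the linear part dominates, (1) is called weakly nonlinear, and Bai [2] avoided Jacobians by two-stage iterations. Bai, Golub and Ng [3] introduced the HSS iteration, based on the splitting $A=H+S$ into Hermitian and skew-Hermitian parts. Bai and Yang [4] applied it to (1). Amiri, Darvishi, Cordero and Torregrosa [1] arranged these ideas in three nested loops and analyzed them under the condition $\max\|A^{-1}\varphi'\|<1$. They sought a fast method that evaluates $\varphi$ rarely and covers more problems. Their tests combine strong convection with gradient-dependent nonlinear terms.

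We ask whether this combination can be treated with work almost proportional to the size of the problem, even when the nonlinear term is not small. A model is

$$-\nu\Delta u-\operatorname{div}\big(c\,|\nabla u|^{p-2}\nabla u\big)+\mathbf v\cdot\nabla u=f,\qquad \operatorname{div}\mathbf v=0, \tag{2}$$

on an arbitrary mesh, with small $\nu$ and a coefficient $c$ of high contrast.

Each difficulty has been overcome separately. For linear systems, Spielman and Teng [5] treated the symmetric diagonally dominant case in nearly linear time. Cohen et al. [6] obtained almost linear time without symmetry, and Kyng, Meierhans and Probst Gutenberg [7] did so deterministically. For nonlinear problems, Kyng et al. [8] treated unweighted $p$-norm flows for large $p$, and Chen, Peng and Wang [9] treated symmetric obstacle problems. Chen et al. [10] reached almost linear time for a wide class of convex flow problems, including weighted $p$-norm flows. Yoshida [11] reached it for hypergraph Laplacians.

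These nonlinear solvers minimize an energy, while the operator in (2) is not a gradient. One can treat $S$ explicitly and call such a solver repeatedly, but the usual iteration bound then grows with $\|H^{-1/2}SH^{-1/2}\|$, which can be of order $n$. To our knowledge, no almost linear bound was known with both $p>2$ and unrestricted convection.

In this paper we prove such a bound, for the class described in the abstract and defined precisely in Section 2. As in [1], there are three loops, and only the outer one evaluates $\varphi$. The main new ingredient is the inner loop. It spends slightly more than $k$ recursive calls to do two jobs at once. It shrinks the nonsymmetric linear problem by a factor $k$, and it raises by a similar factor the threshold below which the nonlinearity of an edge can be ignored.

Several tools are borrowed. The coarsening adapts the tree decompositions of Mądry [12] and [9], and the symmetrization and expander arguments of [7]. Raising the weights of overloaded edges comes from Christiano et al. [13] and Adil et al. [14]; the latter also refine crude $p$-norm solutions iteratively. We use the error correction of Solodov and Svaiter [15] and a self-dual functional in the sense of Ghoussoub [16]. The outer loop is a Bregman form of the iteration of Malitsky and Tam [17], under a relative Lipschitz condition like that of [18].

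Section 2 describes the method, and Section 3 proves its convergence and bounds its cost. Section 4 gives examples, and Section 5 concludes.

## 2. The New Algorithm

A *network* is a connected directed multigraph without loops, with positive arc weights $w_e$ and a distinguished vertex $0$. It must be *balanced*: each vertex has equal incoming and outgoing weight. Vectors are functions on the vertices that vanish at $0$. For $e=(u,v)$ put $\nabla_ex=x_u-x_v$. The matrix of the network is given by $\langle y,Ax\rangle=\sum_{e=(u,v)} w_ey_u\nabla_ex$. By balance, its symmetric and skew-symmetric parts satisfy

$$\langle y,Hx\rangle=\tfrac12\sum_e w_e\nabla_ex\,\nabla_ey,\qquad \langle y,Sx\rangle=\tfrac12\sum_{e=(u,v)}w_e(x_uy_v-x_vy_u). \tag{3}$$

We write $\|x\|_H^2=\langle x,Hx\rangle$.

Every nonsingular matrix with nonpositive off-diagonal entries and nonnegative row and column sums is the matrix of a network. Indeed, give $(u,v)$ the weight $-A_{uv}$, give $(u,0)$ and $(0,u)$ the $u$th row and column sum, and omit zero weights. We assume that $A$ in (1) is such a matrix.

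The nonlinearity is described by a list of at most $m$ *edges* $e$, with coefficients $c_e>0$ and exponents $p_e\in[2,p]$. The list contains the arcs of $A$, with $c_e=w_e/2$ and $p_e=2$, and any further pairs of distinct vertices. Put $g_e(t)=c_e|t|^{p_e}/p_e$ and

$$\Phi(x)=\sum_e g_e(\nabla_ex),\qquad D(x,y)=\sum_ec_e\big(|\nabla_ex|+|\nabla_ey|\big)^{p_e-2}\big(\nabla_e(x-y)\big)^2, \tag{4}$$

with $0^0=1$. Thus $D(x,y)\ge\|x-y\|_H^2$. We assume that $\varphi$ is continuous and that, for known $0<\alpha\le1\le\beta$ and all $x,y,z$,

$$\langle G(x)-G(y),x-y\rangle\ge\alpha D(x,y), \tag{5}$$

$$|\langle\varphi(x)-\varphi(y),z-y\rangle|\le\beta\big(D(x,y)+D(z,y)\big). \tag{6}$$

Set $\chi=\beta/\alpha$. The map $\varphi$ is accessed only through its values.

Fix $\delta\le1/10$ with $1/\delta$ a positive integer, and put

$$\eta=1/\lceil m^{\delta^2}\rceil,\qquad k=\eta^{-3/\delta},\qquad K=k\eta^{-2},\qquad T=K/\eta=k^{1+\delta}. \tag{7}$$

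Products, quotients and powers of edge vectors are taken componentwise. To *route* a vector $r$ on a connected graph with conductances $a_e$ means to find $\zeta$ with

$$\nabla^T(\sqrt a\,\zeta)=r,\qquad \|\zeta\|\le2\|r\|_{L^{-1}},\qquad\text{where } L=\nabla^T\operatorname{diag}(a)\nabla .$$

### 2.1. The Outer Iteration

Let $G_0(x)=Hx-\varphi(x)$ and $\lambda=C_p\beta$, with $C_p\ge2$ sufficiently large. Starting from $x^{(0)}=x^{(-1)}=0$, solve approximately

$$\lambda\Phi'(x^{(i+1)})+Sx^{(i+1)}=\lambda\Phi'(x^{(i)})-2G_0(x^{(i)})+G_0(x^{(i-1)}). \tag{8}$$

Each step uses one new value of $\varphi$ and is an equation of the form

$$\Phi'(x)+\lambda^{-1}Sx=b. \tag{9}$$

### 2.2. The Intermediate Iteration

To solve (9), we keep a pair $(x,y)$ with $\nabla^Ty+\lambda^{-1}Sx=b$ and reduce

$$\Gamma(x,y)=\sum_e\big(g_e(\nabla_ex)+g_e^*(y_e)-y_e\nabla_ex\big), \tag{10}$$

where $g_e^*$ is the convex conjugate. Initially $x=0$ and $y$ is supported on a spanning tree.

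Define $s$ by $g_e'(s_e)=y_e$, and let $h=\nabla x-s$. Let $\kappa_e$ be the slope of $g_e'$ between $s_e$ and $\nabla_ex$, or its derivative if these points coincide. Put $\Delta=\sum_e\kappa_eh_e^2$, and stop if $\Delta$ is small enough. Otherwise set $\tau=\Delta/m$ and

$$\omega_e=\eta\, c_e^{2/p_e}\tau^{1-2/p_e},\quad a_e=\kappa_e+\omega_e,\quad \gamma_e=\eta^{1+p/2}c_ea_e^{-p_e/2},\quad J=\operatorname{diag}(\sqrt a)\nabla . \tag{11}$$

The matrix $J^TJ+\lambda^{-1}S$ belongs to a network. Each edge gives a forward and a backward arc, with weights $a_e\pm w_e/(2\lambda)\in[a_e/2,2a_e]$, where $w_e=0$ for the further edges.

Call Algorithm 1 below with this network (all of it in the core), the right-hand side $-\nabla^T(\kappa h)$ and the starting vector $0$. Let $(d,f)$ be the output. By routing, write

$$(J^TJ+\lambda^{-1}S)d+J^Tf+\nabla^T(\kappa h)=J^T\zeta .$$

With $\vartheta=\eta^{2+p/2}$, update

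$$x\leftarrow x+\vartheta d,\qquad y\leftarrow y+\vartheta\xi,\qquad\text{where }\ \xi=\kappa h+a\nabla d+\sqrt a\,(f-\zeta). \tag{12}$$

Since $\nabla^T\xi+\lambda^{-1}Sd=0$, the constraint is preserved.

### 2.3. The Inner Iteration

Here and in Sections 3.1–3.3, $A=H+S$ is the matrix of the current recursive call. The matrix $J$ stays fixed, and $J^TJ\preceq H$ in every call. Each call has a threshold $\tau$ and coefficients $\gamma_e$ with

$$\gamma_e\tau^{p_e/2-1}\le\eta, \tag{13}$$

as is the case in (11). For edge vectors $v$ and $f$, put $q_e=p_e/(p_e-1)$, $\hat f_e=(|f_e|/\gamma_e)^{1/(p_e-1)}$ and

$$\Psi(v)=\sum_e\gamma_e|v_e|^{p_e},\qquad \Psi^*(f)=\sum_e\gamma_e^{1-q_e}|f_e|^{q_e}=\sum_e|f_e|\hat f_e=\Psi(\hat f).$$

Distinguishing whether $|v_e|\le\theta\hat f_e$ gives

$$\sum_e|f_ev_e|\le\theta\Psi^*(f)+\theta^{1-p}\Psi(v)\qquad(0<\theta\le1). \tag{14}$$

The network of a call at depth $j$ is *layered*, in the following sense.

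- Its arcs are divided into a *core*, which contains the vertex $0$, and *blocks* of at most $2^jK$ arcs. The core and every block are connected and balanced.
- Each vertex outside the core is an interior vertex of exactly one block.
- Each block has one further vertex, its *anchor*. Following anchors leads to the core in at most $j$ steps.

To *open* a vertex is to move into the core all blocks met by following anchors from it. This preserves the three properties.

As coordinates we may use the values on the core and the *offsets* $x_v-x_{\rm anchor}$ of interior vertices. The bilinear form of a balanced block depends only on its offsets, so $A$ and $H$ are block diagonal in these coordinates. Given $x$ and $b$, let $x^\flat$ be the vector that agrees with $x$ on the core and whose residual $b-Ax^\flat$ vanishes off the core. Testing this residual with the offset part of $x^\flat-u$ gives, for every $u$,

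$$\|x^\flat-u\|_H^2\le\|x-u\|_H^2+\|b-Au\|_{H^{-1}}^2 . \tag{15}$$

Lemma 1 will construct a *coarsened* network, with a core $k$ times smaller. Its matrix is $M+S'$, with $M$ symmetric and $S'$ skew-symmetric. It has some new vertices, which $A$, $H$, $J$ and $b$ ignore.

**Algorithm 1.** *Input:* a layered network, $b$, $\tau$, $\gamma$, and a vector $x^0$ whose residual vanishes off the core.

1. If the core has no arcs and $(Jx^0)_e^2\le\tau$ for all $e$, return $(x^0,0)$.
2. Coarsen the network. Put $N=A-S'$, $\tau'=T\tau$ and $\gamma'_e=T^{1-p_e/2}\gamma_e$. Let $x_0=z_0$ be $x^0$ extended by zero, and let $f_0=\ell_0=0$.
3. For $t=1,\dots,T$:

   (a) With $0/0=0$, put
   $$\widetilde W_{t,e}=\max\Big\{\gamma_e\ell_{t-1,e}^{\,p_e/2-1},\ \frac{|f_{t-1,e}|}{\hat f_{t-1,e}+|(Jx_{t-1})_e|}\Big\}.$$
   Call $e$ *active* if $\widetilde W_{t,e}>\eta$. Let $W_t$ be diagonal, equal to $\widetilde W_t$ on active edges and zero elsewhere.

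   (b) In the coarsened network of step 2, open the ends of each active edge and join them by two opposite arcs of weight $W_{t,e}a_e$. The resulting matrix is $A_t=M+S'+J^TW_tJ$, with symmetric part $H_t$. Put $b_t=b+Mz_{t-1}-Nx_{t-1}$.

   (c) Call Algorithm 1 on this network with $b_t,\tau',\gamma'$ and the starting vector $x_{t-1}^\flat$, formed for $A_t$ and $b_t$. Let $(x_t,f_t')$ be the output.

   (d) By routing in $H_t$, write $A_tx_t+J^Tf'_t-b_t=\rho_t+J^TW_t^{1/2}\zeta_t$, where $\rho_t$ is the part carried by the arcs of $M$.

   (e) Put
   $$f_t=f_t'+W_tJx_t-W_t^{1/2}\zeta_t,\qquad \ell_t=\ell_{t-1}+(Jx_t)^2/T,$$
   $$r_t=Ax_t+J^Tf_t-b,\qquad Mz_t=Mz_{t-1}-r_t .$$
4. Return $x=T^{-1}\sum_{t=1}^Tx_t$, restricted to the old vertices,ordered with $f=T^{-1}\sum_{t=1}^Tf_t$ as the pair $(x,f)$.

The vector $z_t$ itself is never computed. Moreover, a call works only on the vertices that it or its descendants open or have in their core; see Section 3.3.

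## 3. Convergence of the New Method

We count exact real arithmetic operations, comparisons and real powers at unit cost.

**Theorem 1.** *Fix $p\ge2$ and $\delta_0>0$. Let $A$ be a nonsingular real matrix with nonpositive off-diagonal entries and nonnegative row and column sums. Let $\varphi$ be continuous, and let (5) and (6) hold with known $0<\alpha\le1\le\beta$ for a given list of at most $m$ edges as in Section 2, with exponents in $[2,p]$. Let $U\ge2$ satisfy $U^{-1}\le c_e\le U$, $\chi\le U$ and $\|\varphi(0)\|_\infty\le U$. For $0<\varepsilon<1$, put $\Lambda=\log_2(mU/\varepsilon)$.*

*Then (1) has a unique solution $x^*$. With suitable parameters, the method of Section 2 deterministically finds $x$ with $\|x-x^*\|_2\le\varepsilon$, using*

$$O(\chi\Lambda)\ \text{ evaluations of }\varphi\qquad\text{and}\qquad O\big(\chi\, m^{1+\delta_0}\Lambda^{C}\big)\ \text{ further operations}.$$

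*The exponent $C$ and the implied constants depend only on $p$ and $\delta_0$.*

Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $p$ and $\delta$. The constants in exponents $O(\delta)$ depend only on $p$. Since $m$ is only an upper bound, we may enlarge it to $O(m+\Lambda^{2/\delta^2})$, keeping $\Lambda$ fixed. We therefore assume that $m$ and $\eta^{-1/2}/\Lambda$ exceed a suitable constant. It is enough to prove an operation count of $\chi m^{1+O(\delta)}$ for this $m$.

We use three deterministic results about graphs with $\mu$ edges.

**(F1)** [19] Give the edges of a connected multigraph the resistances $1/w_e$. For a spanning tree, let $\operatorname{st}(e)$ be $w_e$ times the resistance of the tree path joining the ends of $e$. A tree with $\sum_e\operatorname{st}(e)\le\mu\operatorname{polylog}\mu$ can be found in $\mu\operatorname{polylog}\mu$ operations.

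**(F2)** [20, Section 6.1] For fixed $\delta$, the vertices of an unweighted graph can be partitioned in $O(\mu^{1+\delta})$ operations so that at most half of the edges join different parts, and every part induces a graph of conductance at least $1/\operatorname{polylog}\mu$.

**(F3)** If the ratio of the conductances is at most $U'$, a vector can be routed in $\mu^{1+o(1)}\log^{O(1)}(2U')$ operations.

To obtain (F3), recall that [7, Theorem 1.2] solves a Laplacian system to relative Euclidean error $\varepsilon'$ in $\mu^{1+o(1)}\log^{O(1)}(\kappa'/\varepsilon')$ operations, where $\kappa'$ bounds the condition numbers of the Laplacian and its diagonal. Take $\varepsilon'=(2\mu U')^{-C}$, and send the remaining residual along a spanning tree.

### 3.1. Coarsening

**Lemma 1.** *Consider a layered network at bounded depth, with $\mu\le m^2$ core arcs and weights satisfying $|\log w_e|\lesssim\eta^{-1/2}$. In $(1+\mu)m^{O(\delta)}$ operations one can construct a layered network of the next depth, with at most $\mu/k$ core arcs and matrix $M+S'$, such that*

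$$\|x\|_H\le\|x\|_M,\qquad |\langle y,(A-S')x\rangle|\le8\eta\|x\|_M\|y\|_M . \tag{16}$$

*Moreover, every vector on the old vertices has an extension with*

$$\|x\|_M^2\le K\|x\|_H^2. \tag{17}$$

**Proof.** We replace each core arc by a directed path of at most four arcs of the same weight. This preserves balance.

*Branches.* Put $k'=k\eta^{-3/4}$. Take a tree from (F1) for the core, rooted at $0$. Give a vertex $v$ the load $\sum_{e\ni v}(1+\operatorname{st}(e))$. Going upwards, mark a vertex when it and the unmarked components hanging from it have load above $k'$. Also mark $0$ and all lowest common ancestors of marked vertices. At most $\mu\operatorname{polylog}(m)/k'$ vertices other than $0$ are marked. Each component $\mathcal C$ of the unmarked part of the tree has load at most $k'$ and at most two marked neighbors.

If $\mathcal C$ has two marked neighbors, call the tree path between them its spine. For a spine edge $g$, let $\operatorname{cong}(g)$ be the total weight of the arcs that have an end in $\mathcal C$ and whose tree path contains $g$. Delete from the tree a spine edge $g$ that minimizes this number. Then

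$$\operatorname{cong}(g)\operatorname{res}(\text{spine})\le\sum_{g'\in\text{spine}}\frac{\operatorname{cong}(g')}{w_{g'}}\le k',$$

where $\operatorname{res}$ denotes resistance. The unmarked vertices now form connected *branches*, each attached to one marked vertex. Write $r(u)$ for this vertex, and put $r(u)=u$ for marked $u$.

Keep every arc whose ends lie in one branch. Replace every other core arc $(u,v)$ by $u\to r(u)\to r(v)\to v$, omitting trivial steps. Each branch becomes a connected block with at most $k'$ arcs, anchored at its marked vertex. The block is balanced at its interior vertices, hence also at its anchor. The arcs between marked vertices form a contraction of the old core, which is connected and balanced.

Let $u\in\mathcal C$ be an end of a replaced arc $e$. The tree path of $e$ leaves the branch of $u$ through $r(u)$ or through the deleted edge $g$. In the first case it contains the path from $u$ to $r(u)$. In the second case it does so together with the spine. Summing over such pairs $(e,u)$,

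$$\sum w_e\operatorname{res}(u,r(u))\le k'+2\operatorname{cong}(g)\operatorname{res}(\text{spine})\le3k' .$$

By Cauchy–Schwarz, $(x_u-x_{r(u)})^2\le\operatorname{res}(u,r(u))\sum w_{g'}(\nabla_{g'}x)^2$, where the sum runs over the tree edges meeting $\mathcal C$. Each tree edge meets at most one component. Hence the arcs $u\to r(u)$ and $r(v)\to v$ have total energy $O(k')\|x\|_H^2$. By the triangle inequality, so do the arcs $r(u)\to r(v)$.

*Stars.* Regard all arcs between a pair of marked vertices as one undirected edge, with their total weight. Divide these edges into $O(\eta^{-1/2})$ classes, in each of which the weights differ by at most a factor $2$. In each class apply (F2), and repeat on the edges between parts. After $O(\log m)$ rounds every edge lies in a part.

For each part that contains an edge, add a new vertex $o$. Replace each arc $(r,r')$ of the part by $r\to o\to r'$, and merge parallel arcs. These stars form the new core. It has no arcs if only $0$ is marked. In all cases it has at most $\mu\eta^{-1/2}\operatorname{polylog}(m)/k'\le\mu/k$ arcs.

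Let $x_o$ be the degree-weighted mean of $x$ over its part. By Cheeger's inequality, the energy of the star is at most $\operatorname{polylog}(m)$ times that of the part. So, if $H'+S'$ is the matrix of the whole network obtained, this extension satisfies $\|x\|_{H'}^2\le k\eta^{-1}\|x\|_H^2$.

*Comparison of the matrices.* Consider an old arc $e$ and its path, which has length one if $e$ was kept. Let $x_{[i]}$ and $y_{[i]}$ be the differences of $x$ and $y$ along the $i$th arc of the path. By (3), the replacement changes the skew form by

$$\pm\frac{w_e}2\sum_{i<l}\big(x_{[i]}y_{[l]}-x_{[l]}y_{[i]}\big).$$

This expression and the symmetric form of $e$ are each at most $\frac{w_e}2\sum_i|x_{[i]}|\sum_i|y_{[i]}|$ in absolute value. Since paths have at most four arcs,

$$H\preceq4H',\qquad |\langle y,(A-S')x\rangle|\le8\|x\|_{H'}\|y\|_{H'}.$$

Finally, replace each arc of weight $w$ by a forward and a backward arc of weights $(\eta^{-1}\pm1)w/2$. This keeps $S'$ and gives $M=H'/\eta$, so (16) and (17) follow. For old blocks, this last operation is postponed until the block is used. The congestions can be computed directly in $O(\mu k')$ operations, and the other costs follow from (F1) and (F2). $\square$

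### 3.2. Convergence of the Inner Iteration

Define the *energy* of a call by

$$E=\min_u\Big\{\|b-Au\|_{H^{-1}}^2+\|u-x^0\|_H^2+\|Ju\|^2+\Psi(Ju)\Big\}. \tag{18}$$

The algorithm does not need to know $E$. Note that $\|Jx^0\|^2\le2E$. Assume that $|\log a_e|\le\eta^{-1/2}$. A call at depth $j$ with $\mu$ core arcs is *admissible* if

$$E/\tau\le m\eta^{j/2},\qquad \mu\le m^2\eta^{j/2},\qquad |\log w_e|\le(j+1)\eta^{-1/2}\ \text{ for all its arcs}.$$

**Lemma 2.** *An admissible call at depth $j\le j_*:=6/\delta^2$ terminates, and all its descendants are admissible and have depth at most $j_*$. Its output satisfies*

$$\|Ax+J^Tf-b\|_{H^{-1}}^2\lesssim\eta E, \tag{19}$$

$$c\big(\Psi(Jx)+\Psi^*(f)\big)\le\langle f,Jx\rangle+C\eta E, \tag{20}$$

$$\|x-x^0\|_H^2+\Psi(Jx)+\Psi^*(f)\lesssim E. \tag{21}$$

*The energies $E_t$ and core sizes $\mu_t$ of its children, if it has any, satisfy*

$$E_t\lesssim KE,\qquad\sum_tE_t\lesssim TE,\qquad\mu_t\le\mu/k+CKT\,E/\tau . \tag{22}$$

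**Proof.** If the call returns in step 1, its residual is zero, and $\Psi(Jx^0)\le\eta\|Jx^0\|^2\le2\eta E$ by (13). All claims then hold. An admissible call at depth $j_*$ does return there, since $\eta^{j_*/2}\le m^{-3}$. We proceed by downward induction on $j$. The constants change only $j_*$ times.

Let $u$ attain (18). By (17), extend it so that $\|u-z_0\|_M^2\le KE$. Write $v_t=Jx_t$, and let $\Psi_1,\Psi_1^*$ be formed with $\gamma'$ in place of $\gamma$. Note that $(\gamma',\tau')$ satisfies (13) and that $\Psi^*\le\Psi_1^*$. Put

$$P_t=\|x_t-z_t\|_M^2,\qquad Q_t=\|x_t-z_{t-1}\|_M^2,\qquad R_t=\|z_t-u\|_M^2,$$

$$F_t=\Psi^*(f_t),\qquad Z_t=\Psi(\sqrt{\ell_t}),\qquad \pi_t=\|W_t^{1/2}v_t\|^2+\|\zeta_t\|^2+\Psi_1(v_t)+\Psi_1^*(f_t').$$

Steps 1–3 below apply up to any $t$ for which the first $t$ children are admissible. They show that the next child is admissible too.

*Step 1: estimates for one iteration.* By (19) for the child, $\|\rho_t\|_{M^{-1}}^2+\|\zeta_t\|^2\lesssim\eta E_t$. Steps 3(d) and 3(e) of the algorithm give

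$$M(x_t-z_t)=N(x_t-x_{t-1})+\rho_t.$$

Using (16), and (20) for the child, we obtain

$$P_t\lesssim\eta(Q_t+P_{t-1}+E_t),\qquad\langle f_t,v_t\rangle\ge c\pi_t-C\eta E_t . \tag{23}$$

By the definitions of $\ell_t$ and $\gamma'$, and since $\widetilde W_t\le W_t+\eta$,

$$\sum_e\gamma_e\ell_{t,e}^{\,p_e/2-1}v_{t,e}^2\lesssim\sum_e(W_{t,e}+\eta)v_{t,e}^2+\Psi_1(v_t)\le\pi_t+\eta\|v_t\|^2 . \tag{24}$$

By convexity, $Z_t-Z_{t-1}$ is at most $p/(2T)$ times the left-hand side of (24). Hence

$$Z_t\lesssim T^{-1}\sum_{i=1}^t\big(\pi_i+\eta\|v_i\|^2\big). \tag{25}$$

Let $\sigma=\max\{\sqrt{\ell_{t-1}},\hat f_{t-1}\}$. Then $\widetilde W_{t,e}\le\gamma_e\sigma_e^{p_e-2}$ and $\Psi(\sigma)\le Z_{t-1}+F_{t-1}$. For every edge vector $y$ and $0<\theta\le1$, since $1<q_e\le2$,

$$\Psi^*(W_t^{1/2}y)\le\sum_e(\gamma_e\sigma_e^{p_e})^{1-q_e/2}|y_e|^{q_e}\le\theta\Psi(\sigma)+\theta^{-1}\|y\|^2 .$$

Take $y=W_t^{1/2}v_t-\zeta_t$ and $\theta=1/16$. As $F_t\le2\Psi^*(f_t')+2\Psi^*(W_t^{1/2}y)$, we get

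$$F_t\le\tfrac18(F_{t-1}+Z_{t-1})+C\pi_t . \tag{26}$$

*Step 2: the energy of the next child.* We have $W_1=0$ and

$$A_1u-b_1=(M-N)(u-z_0)+Au-b.$$

Testing (18) for the first child with $u$, and using (15), gives $E_1\lesssim KE$. For $t\ge1$,

$$A_{t+1}x_t-b_{t+1}=M(x_t-z_{t-1})-J^Tf_t+J^TW_{t+1}v_t .$$

The matrix $H_{t+1}$ dominates both $M$ and $J^T(I+W_{t+1})J$. So the squared $H_{t+1}^{-1}$-norm of this vector is at most a constant times

$$Q_t+\sum_e\frac{f_{t,e}^2}{1+W_{t+1,e}}+\sum_eW_{t+1,e}v_{t,e}^2\ \lesssim\ Q_t+F_t+\sum_e|f_{t,e}v_{t,e}|+\pi_t+\eta\|v_t\|^2 .$$

Here we used the definition of $\widetilde W_{t+1}$ and (24). By the definition of $f_t$ and (14) for $\gamma'$, we have $\sum_e|f_{t,e}v_{t,e}|\lesssim\pi_t$. Testing (18) for child $t+1$ with $x_t$, and using (15) again, gives

$$E_{t+1}\lesssim Q_t+F_t+\pi_t+\|v_t\|^2 . \tag{27}$$

We also note that $\|v_t\|^2\le2\|x_t-u\|_H^2+2E$.

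*Step 3: stability.* Since $r_t=M(z_{t-1}-z_t)$,

$$2\langle r_t,x_t-u\rangle=R_{t-1}-R_t+P_t-Q_t . \tag{28}$$

On the other hand,

$$\langle r_t,x_t-u\rangle=\|x_t-u\|_H^2+\langle Au-b,x_t-u\rangle+\langle f_t,v_t\rangle-\langle f_t,Ju\rangle .$$

For a small $\theta>0$ and with $c$ from (23), define

$$X_t=P_t+Q_t+\|x_t-u\|_H^2+c\pi_t+\theta F_t\quad(t\ge1),\qquad X_0=KE .$$

From (14), (18), (23) and (28),

$$R_t-R_{t-1}+X_t\le2P_t+2\theta F_t+C\eta E_t+C_\theta E .$$

Only the constants written $C_\theta$ depend on $\theta$. By Step 2, $E_t\le C_\theta(X_{t-1}+E)$. By (25), $Z_{t-1}\le C\big(E+T^{-1}\sum_{1\le i<t}X_i\big)$. With (23) and (26), the right-hand side above is therefore at most

$$\big(\tfrac14+C_\theta\eta\big)X_{t-1}+C(\theta+\eta)X_t+\frac{C\theta}T\sum_{1\le i<t}X_i+C_\theta E .$$

Fix $\theta$ small, and then take $m$ large. For $Y_t=R_t+X_t/2$ we obtain

$$Y_t+\tfrac14X_t\le Y_{t-1}+\frac1{8T}\sum_{1\le i<t}X_i+CE,\qquad Y_0\le2KE . \tag{29}$$

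Summation gives $\sum_{i=1}^tX_i\lesssim TE$. So (29) simplifies to $Y_t+X_t/4\le Y_{t-1}+C'E$.

We also need a bound on each single $X_t$. The vector $M(z_t-z_0)=-\sum_{i\le t}r_i$ vanishes at the new vertices. Hence $z_t-z_0$ is the extension of least $M$-norm of its restriction to the old vertices. By (17),

$$\|z_t-z_0\|_M^2\le K\|z_t-z_0\|_H^2\lesssim K(X_t+E),$$

and so $Y_t\lesssim K(X_t+E)$. If $X_t\le4C'E$, this gives $Y_t\lesssim KE$. Otherwise $Y_t\le Y_{t-1}$. Thus, uniformly in $t$,

$$R_t+X_t\lesssim KE,\qquad\sum_{i=1}^tX_i\lesssim TE,\qquad Z_t\lesssim E . \tag{30}$$

The first two bounds in (22) now follow from Step 2. In particular, $E_t/\tau'\lesssim\eta E/\tau$.

An active edge has $\gamma_e\sigma_e^{p_e-2}>\eta$. By (13) it has $\sigma_e^2>\tau$, and so $\gamma_e\sigma_e^{p_e}\ge W_{t,e}\tau>\eta\tau$. Since $\Psi(\sigma)\lesssim KE$, there are at most $CTE/\tau$ active edges, and on them $\eta<W_{t,e}\le m^2$. Each adds $O(K)$ arcs to the core, which proves the last bound in (22).

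For large $m$ we have $KT\le m^{3/4}$ and $C\eta\le\eta^{1/2}$. The range of the weights grows by only a factor $m^{O(1)}$. Hence every child is admissible.

*Step 4: the output.* Estimate (21) follows from (30), convexity, and $(Jx)^2\le\ell_T$. Next,

$$Ax+J^Tf-b=M(z_0-z_T)/T.$$

This vector vanishes at the new vertices. By (17), its squared $H^{-1}$-norm is at most $KT^{-2}\|z_T-z_0\|_M^2\lesssim\eta^2E$. This proves (19).

Extend $x$ so that $\|x-z_0\|_M^2\lesssim KE$. Identity (28) holds with any vector in place of $u$. Using it with $x$, summing, and applying (23), we find

$$\sum_t\langle r_t,x_t-x\rangle\le CKE+\tfrac12\sum_tP_t\le C\eta TE .$$

The left-hand side equals $\sum_t\|x_t-x\|_H^2+\sum_t\langle f_t,v_t\rangle-T\langle f,Jx\rangle$. So, by (23) and (22),

$$\frac cT\sum_t\pi_t\le\langle f,Jx\rangle+C\eta E .$$

Finally, $\Psi(Jx)\le Z_T$ and $\Psi^*(f)\le T^{-1}\sum_tF_t$. By (25) and (26), both are $\lesssim T^{-1}\sum_t\pi_t+\eta E$. This proves (20). $\square$

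### 3.3. Cost of the Inner Iteration

**Lemma 3.** *An admissible call at depth $0$, with $x^0=0$ and at most $2m$ arcs, can be carried out in $m^{1+O(\delta)}$ operations.*

**Proof.** *Total size.* By (22), $\sum_tE_t/\tau'\lesssim E/\tau$. Since the depth is bounded, the sum of $E/\tau$ over all calls is $O(m)$. Since $T=k^{1+\delta}$ and $E/\tau\le m$, (22) also gives

$$\sum_t\mu_t^{1+\delta}\le2\mu^{1+\delta}+m^{O(\delta)}E/\tau .$$

So the sum of $\mu$ over all calls is at most $m^{1+O(\delta)}$. A call with children has $\mu\ge1$ or $E/\tau\ge1/2$. Hence the number of calls obeys the same bound.

Let $\nu$ be the sum of the core sizes of a call and its descendants. The sum of $\nu$ over all calls is again at most $m^{1+O(\delta)}$. It remains to execute each call, apart from its children, in $(1+\nu+E/\tau)m^{O(\delta)}$ operations.

*Local storage.* A call stores its core, the blocks it creates, and marks on the blocks it opens. It looks up all other blocks in its boundedly many ancestors. It receives the residual $b-Ax^0$, which is supported on the core, in place of $b$.

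The *touched part* of a call consists of its core and those of its blocks opened so far by it or its descendants. This part has at most $\nu$ arcs and is closed under taking anchors. By induction over the steps and the depth:

- $x_t-x_0$ and $x_t^\flat-x_0$ have zero offsets on untouched blocks;
- $f_t$ is supported on edges that have been active in the call or its descendants;
- $r_t$, $M(z_t-z_0)$ and the residuals in steps 3(c) and 3(d) are supported on the touched part and the new vertices.

Indeed, the third statement follows from the first two, because $r_t=(Ax^0-b)+A(x_t-x_0)+J^Tf_t$. The first is then preserved by the operation $\flat$, because the matrices are block diagonal.

We store the increments only on the touched part and the new vertices. Elsewhere, an increment is found by following anchors. Any single entry of $x^0$ or $x_t$ is a sum of boundedly many increments stored in the call and its ancestors. It therefore costs $O(\log m)$ operations, and an entry of $\ell_t$ costs $O(T\log m)$.

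The vector $x_{t-1}^\flat$ is found by Gaussian elimination on the touched and the newly created blocks, at cost $O(K^3)$ each. Routing uses (F3) on the same part. The omitted blocks hang from single vertices, so they do not affect the dual norm.

*Finding the active edges.* By (13), an edge can be active only if $f_{t-1,e}\ne0$ or $(Jx_i)_e^2>\tau$ for some $i<t$. Each call receives the list of edges with $(Jx^0)_e^2>\tau/4$. This list has $O(E/\tau)$ entries, and it settles step 1.

It is enough to list the edges with $(Jy)_e^2>\tau/4$ for the increments $y=x_t-x_0$ and $y=x_{t-1}^\flat-x_0$. Together with the received list, these contain all remaining candidates for active edges and for the child's list. Each candidate is then evaluated exactly. By (15), Step 2 and (30), both increments satisfy $\|y\|_H^2\lesssim KE$.

During coarsening, record for each created arc the old core arcs whose paths use it, sorted by decreasing weight. Their total weight is at most the weight of the created arc. When an arc is replaced by a forward and a backward arc, the forward arc keeps the record, and its weight does not decrease.

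The forward arc of an original edge $e$ has weight at least $a_e/2$. At depth $j$ it has become a walk of at most $4^j$ arcs. So if $(Jy)_e^2>\tau/4$, some arc $g$ of this walk satisfies $a_e(\nabla_gy)^2\ge c\tau$, and $g$ is touched.

Starting from each touched $g$ with $\nabla_gy\ne0$, follow the records backwards, visiting only arcs of weight at least $c\tau/(2(\nabla_gy)^2)$. This finds every such $e$. In each generation, the visited weights sum to at most $w_g$. The total work is therefore

$$O\Big(\sum_{g\ \rm touched}\big(1+w_g(\nabla_gy)^2/\tau\big)\Big)=O(\nu+KE/\tau).$$

Since $K\le T=m^{O(\delta)}$, the lemma follows. $\square$

### 3.4. Convergence of the Intermediate Iteration

Let $V_e(t,s)=g_e(t)-g_e(s)-g_e'(s)(t-s)$. Define $V_e^*$ from $g_e^*$, and $V$ from $\Phi$, in the same way. Integration of $g_e''$ shows that

$$\frac{g_e'(t)-g_e'(s)}{t-s}\ \asymp\ \frac{V_e(t,s)}{(t-s)^2}\ \asymp\ c_e(|t|+|s|)^{p_e-2}, \tag{31}$$

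with constants depending only on $p$. In particular, $V\asymp D$.

**Lemma 4.** *Let $\lambda\ge2$ and $\|b\|\le2^{O(\Lambda)}$. The iteration (12) reduces the residual of (9) to any prescribed size $2^{-O(\Lambda)}$ in $m^{1+O(\delta)}$ operations.*

**Proof.** Equation (9) is continuous and strongly monotone, so it has a unique solution $\bar x$. The inequality $g_e^*(y_e)\ge y_e\nabla_e\bar x-g_e(\nabla_e\bar x)$, the constraint and the skew-symmetry of $S$ give

$$\Gamma(x,y)\ge V(x,\bar x)\ge\tfrac12\|x-\bar x\|_H^2 . \tag{32}$$

Also $\Gamma=\sum_eV_e(\nabla_ex,s_e)\asymp\Delta$, and $\sum_ec_e|h_e|^{p_e}\lesssim\Delta$.

Initially $\Gamma\le2^{O(\Lambda)}$. As long as this holds, $\bar x$, $x$ and $s$ are bounded by $2^{O(\Lambda)}$, because $H\succeq I/(Um^2)$. On such a ball, the operator in (9) has Lipschitz constant $2^{O(\Lambda)}$. So it is enough to reach $\Delta\le2^{-C\Lambda}$. Until then, $|\log a_e|\lesssim\Lambda+\log m$.

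Taking $u=0$ in (18) gives $E\le\sum_e\kappa_e^2h_e^2/a_e\le\Delta=m\tau$. The call is thus admissible, and Lemma 2 yields

$$\sum_ea_e(\nabla_ed)^2+\eta^{1+p/2}\sum_ec_e|\nabla_ed|^{p_e}+\Psi^*(f)\lesssim\Delta,\qquad\|\zeta\|^2\lesssim\eta\Delta . \tag{33}$$

Since $\langle\xi,\nabla d\rangle=-\lambda^{-1}\langle Sd,d\rangle=0$, the step (12) changes $\Gamma$ by exactly

$$\vartheta\langle h,\kappa\nabla d-\xi\rangle+V(x+\vartheta d,x)+\sum_eV_e^*(y_e+\vartheta\xi_e,y_e). \tag{34}$$

By Young's inequality, every edge vector $v$ satisfies

$$\sum_e\omega_ev_e^2\le\eta\Big(\Delta+\sum_ec_e|v_e|^{p_e}\Big). \tag{35}$$

For the first term of (34), we have

$$\langle h,\kappa\nabla d-\xi\rangle=-\Delta-\langle h,\omega\nabla d\rangle-\langle\sqrt a\,h,f\rangle+\langle\sqrt a\,h,\zeta\rangle .$$

The terms containing $\omega$ and $\zeta$ are $O(\sqrt\eta\,\Delta)$ by (33) and (35). So is the term containing $f$, by (14) with $\theta=\sqrt\eta$, because $\Psi(\sqrt a\,h)\lesssim\eta^{1+p/2}\Delta$. Hence the first term of (34) is at most $-\vartheta\Delta/2$.

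By (31) and (33), the second term is $\lesssim\vartheta^2\eta^{-1-p/2}\Delta=\eta\vartheta\Delta$.

For the third term, put $B(v)=\sum_eV_e(s_e+v_e,s_e)$. By (14), (33) and (35),

$$|\langle\xi,v\rangle|\lesssim\Delta+\sum_e\big(\kappa_ev_e^2+c_e|v_e|^{p_e}\big)\lesssim\Delta+B(v).$$

The last step uses (31) and $|h_e|^{p_e-2}v_e^2\le|h_e|^{p_e}+|v_e|^{p_e}$. Apply this estimate to $lv$ for a large constant $l$, and use $B(lv)\lesssim l^pB(v)$. We get $\langle\xi,v\rangle\le\Delta/8+CB(v)$ for all $v$. By conjugacy, the third term of (34) equals $\sup_v\{\vartheta\langle\xi,v\rangle-B(v)\}$. It is at most $\vartheta\Delta/8$, because $C\vartheta\le1$.

Thus each step decreases $\Gamma$ by at least $\vartheta\Delta/4\ge c\vartheta\Gamma$. So $O(\Lambda/\vartheta)\le m^{O(\delta)}$ steps suffice. By Lemma 3 and (F3), each costs $m^{1+O(\delta)}$ operations. $\square$

### 3.5. Proof of Theorem 1

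The map $G$ is continuous and strongly monotone, so $x^*$ exists and is unique. Let $r^{(i)}$ be the residual left in (8), and put

$$e_i=x^{(i)}-x^*,\qquad \Delta_i=G_0(x^{(i)})-G_0(x^{(i-1)}),\qquad D_i=D(x^{(i)},x^{(i-1)}).$$

Then (8) reads

$$\lambda\big(\Phi'(x^{(i+1)})-\Phi'(x^{(i)})\big)+G(x^{(i+1)})-\Delta_{i+1}+\Delta_i=r^{(i)} . \tag{36}$$

The map $G_0$ satisfies (6) with $2\beta$ in place of $\beta$. Choose $C_p$ so that $\lambda V\ge5\beta D$, and define

$$L_i=\lambda V(x^*,x^{(i)})-\langle\Delta_i,e_i\rangle+2\beta D_i .$$

By (6) and (31),

$$3\beta D(x^{(i)},x^*)\le L_i\lesssim\beta\big(D(x^{(i)},x^*)+D_i\big). \tag{37}$$

Take the inner product of (36) with $e_{i+1}$. The first term becomes

$$\lambda\big(V(x^*,x^{(i+1)})-V(x^*,x^{(i)})+V(x^{(i+1)},x^{(i)})\big).$$

Moreover, $|\langle\Delta_i,e_{i+1}-e_i\rangle|\le2\beta(D_i+D_{i+1})$. With (5), it follows that

$$L_{i+1}+\beta D_{i+1}+\frac\alpha2D(x^{(i+1)},x^*)\le L_i+\frac1{2\alpha}\|r^{(i)}\|_{H^{-1}}^2 .$$

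By (37), the left-hand side is at least $(1+c/\chi)L_{i+1}$.

By (5), $D(0,x^*)\le\alpha^{-2}\|\varphi(0)\|_{H^{-1}}^2$, so $L_0\le2^{O(\Lambda)}$. If all residuals are at most $2^{-C\Lambda}$, then $\|e_i\|_2\le\varepsilon$ after $O(\chi\Lambda)$ steps. All iterates are bounded by $2^{O(\Lambda)}$. By (6), with $y=0$ and $z$ a coordinate vector, so are the values of $\varphi$ at the iterates.

Lemma 4 therefore applies at every step, and the total cost is $\chi m^{1+O(\delta)}$. Choosing $\delta$ small and substituting the enlarged value of $m$ completes the proof. $\square$

## 4. Application

**Example 1 (nonlinear networks with drift).** Let $A$ be the matrix of any network. Consider

$$Ax+\sum_{e}c_e|\nabla_ex|^{p_e-2}(\nabla_ex)\,\nabla_e^T=b,\qquad 2\le p_e\le p,$$

where the sum runs over an arbitrary second graph on the same vertices. Condition (5) follows from (31). For (6) we also use

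$$(s+a)^{p_e-2}aa'\le(s+a)^{p_e-2}a^2+(s+a')^{p_e-2}a'^2\qquad(s,a,a'\ge0).$$

So $\chi$ depends only on $p$. If $U$ and $1/\varepsilon$ are polynomial in $m$, the system is solved in $O(m^{1+\delta_0})$ operations for every fixed $\delta_0>0$.

**Example 2 (finite elements).** Consider (2) with zero boundary values, on a shape-regular simplicial mesh in a fixed dimension $d$. Discretize the linear terms by a scheme whose matrix belongs to a network, such as a conservative upwind scheme with positive two-point diffusive fluxes. Use linear elements for the nonlinear term, with $c=c_{\mathcal T}>0$ on each element $\mathcal T$. Give each edge of $\mathcal T$ the coefficient $c_{\mathcal T}|\mathcal T|(\operatorname{diam}\mathcal T)^{-p}$. Identify the boundary vertices with $0$ and discard loops.

The nonlinear term is not a sum over edges, but it satisfies (5) and (6). To see this, let $s$ be the larger of the oscillations of $x$ and $y$ on $\mathcal T$. The sorted vertex values of the corresponding vector have a gap of at least $s/d$. The edges across this gap connect all vertices of $\mathcal T$. Hence the contribution of $\mathcal T$ to $D(x,y)$ is comparable to

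$$c_{\mathcal T}\int_{\mathcal T}\big(|\operatorname{grad}x|+|\operatorname{grad}y|\big)^{p-2}|\operatorname{grad}(x-y)|^2 .$$

The standard monotonicity and continuity estimates for $\xi\mapsto|\xi|^{p-2}\xi$ now give (5) and (6). The ratio $\chi$ depends only on $p$, $d$ and the shape regularity. The viscosity, velocity, contrast and mesh grading enter only through $\log U$. The same holds for any flux satisfying these two estimates, whether or not it has a potential; $\chi$ then also depends on their constants.

**Example 3 (central differences).** The tests in [1] use central differences on the unit square with mesh width $h\le1/2$. The matrix is $H_0+S$, where $H_0$ is the five-point matrix and $S$ has entries $\pm qh/2$, with $q>0$. Although this need not be an M-matrix, $A=(1+qh/2)H_0+S$ belongs to a network, and the added diffusion can be moved into $\varphi$.

Take the nonlinear term $h^2\sin(1+u_x+u_y)$ from [1, Example 1], without the exponential term. Since $H_0\succeq16h^2I$, it has Lipschitz constant at most $\sqrt2/4$ from the $H_0$-norm to its dual. Hence Theorem 1 applies with $\chi=2+qh$. Adding a nonlinear viscosity as in Example 1 keeps $\chi=O(1+qh)$.

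## 5. Conclusions

We have shown that divergence-free convection and degenerate nonlinear diffusion can be treated together, on any graph, in almost linear time when $\chi$ is bounded and the range of the data and the inverse accuracy are polynomial in $m$. The method needs only logarithmically many values of $\varphi$ and none of its derivatives. The central step is Lemma 2, which lets the coarsening of the nonsymmetric matrix and the control of the nonlinear edges share the same recursive calls.

The result is a complexity bound in exact arithmetic. Its constants are large, and we make no claim about practical speed or rounding errors. The proof needs exponents $p_e\ge2$ and polynomial growth. Singular diffusion with $p<2$ and exponential reaction terms are not covered.
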